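# Sharp Limits for Merging Gaussian-gated Gaussian Experts in Dendrograms of Mixing Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dendrogram of mixing measures repairs an overfitted mixture by merging its components two at a time. Thai, Nguyen, Do, Ho and Drovandi proposed a merge rule for Gaussian-gated Gaussian mixtures of experts and stated that it restores the root-$N$ rate. We determine which rules can do so. For every real-analytic merge rule and every true model, with fitted weights bounded below, there is a dichotomy. If the rule is a weighted average in coordinates that solve the heat equation, the error after merging is linear in the density error for every number $K$ of fitted experts. Otherwise, the best Hölder exponent relating the two errors has order $1/K$, as it does with no merging at all. Moment matching is the only rule of the first kind that commutes with shifting and rescaling the data, and no merging order rescues a rule of the second kind. The rule of Thai et al. is of the second kind. With $K_0$ true experts and $M=K-K_0+1$, its merged maximum likelihood estimator has exact rate $N^{-1/(2M)}$ whenever some true gate is not standard normal. Their selection criterion is then consistent exactly when its diverging likelihood weight is $o(N^{1/M})$. Moment matching improves these to $N^{-1/2}$ and $o(N)$.

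## 1 Introduction

**Overfitted mixtures of experts.** A Gaussian-gated Gaussian mixture of experts (GGMoE) combines affine regressions, each attached to a Gaussian region of covariate space [1]. When too many experts are fitted, the density is still estimated at the parametric rate, but the parameters are not. The Gaussian density solves the heat equation, so errors in the means can cancel errors in the covariances [2]. Zhang and Zhang [3] showed that $M$ components can cancel through order $2M-1$ and no further.

**Related work on merging.** Do et al. [4] introduced dendrograms of mixing measures. They recovered the root-$N$ rate, up to a logarithm, for strongly identifiable mixtures and, by moment matching, for location-scale Gaussian mixtures. Thai et al. [5] proposed a rule for GGMoE models, and rules for softmax gates followed [6, 7]. Each of these papers analyzes particular rules. The mixture reduction literature offers many more, based on Kullback–Leibler, $L^2$ and Wasserstein criteria [8, 9], and Thapa et al. [10] study when density fusion is independent of its order. We know of no earlier characterization of the rules that restore the parametric rate.

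**Main contributions.**

1. We classify all analytic merge rules. The optimal exponent is either $1$ for every $K$ or of order $1/K$ (Theorem 3). Among equivariant rules, only moment matching has exponent $1$ for every $K$ (Corollary 4).
2. For a rule of the second kind, the exponent tends to zero even if an oracle chooses the merging order (Theorem 5).
3. We find the exact rate of the merged maximum likelihood estimator (MLE) of [5] (Theorem 6). The root-$N$ claim of that paper is false, as is the inverse bound behind it.
4. Its consistency claim survives. We find the exact range of diverging weights for which the dendrogram selection criterion (DSC) is consistent (Theorem 7).

The classification is related to the Kolmogorov–Nagumo theorem on associative means [11]. Here associativity is not assumed. Statistical accuracy forces it, and forces the heat equation as well.

**Organization.** Section 2 fixes the model, Section 3 states the results, Section 4 works out examples, and Section 5 discusses limitations. The proofs are in the supplementary material.

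**Notation.** We write $\mathrm{D_{TV}}$ for total variation distance, $W_1$ for Wasserstein distance and $[n]=\{1,\dots,n\}$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on all fixed features of the problem, including $K$. Let $\mathbb A=\mathbb R^d\times\mathrm{Sym}_d$. For $\xi=(v,V)\in\mathbb A$, put
$$\epsilon\star\xi=(\epsilon v,\epsilon^2V),\qquad \rho(\xi)=\|v\|+\|V\|^{1/2}.$$

## 2 Background

**GGMoE models.** An expert with parameters $(c,\Gamma,a,b,\sigma)$ draws $\mathrm x\sim\mathcal N(c,\Gamma)$ in $\mathbb R^D$ and then $\mathrm y\sim\mathcal N(a^\top\mathrm x+b,\sigma)$. Thus $\mathbf z=(\mathrm x,\mathrm y)$ is Gaussian in dimension $d=D+1\ge2$, with
$$\mu=\begin{pmatrix}c\\a^\top c+b\end{pmatrix},\qquad \Sigma=\begin{pmatrix}\Gamma&\Gamma a\\a^\top\Gamma&\sigma+a^\top\Gamma a\end{pmatrix}.\tag{1}$$
This known correspondence [1] is an analytic change of coordinates onto $\Omega=\{(\mu,\Sigma)\in\mathbb A:\Sigma\succ0\}$. Let $f(\mathbf z\mid\theta)$ be the Gaussian density with $\theta=(\mu,\Sigma)$, and let $p_G=\int f(\cdot\mid\theta)\,dG(\theta)$. The data $\mathbf z_1,\dots,\mathbf z_N$ are i.i.d. from $p_{G_0}$, where $G_0=\sum_{k\le K_0}\pi_k^0\delta_{\theta_k^0}$ has distinct atoms in the interior of a compact set $\Theta\subset\Omega$.

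**Maximum likelihood estimation.** Fix $K>K_0$ and set $M=K-K_0+1$. Let $\mathcal O_{K,c_0}$ consist of the mixing measures on $\Theta$ with at most $K$ atoms, each of weight at least $c_0>0$. This is the class used in the proofs of [5]. The MLE $\widehat G_N$ is any measurable maximizer over $\mathcal O_{K,c_0}$ of
$$\Lambda_N(G)=\sum_{n\le N}\log\frac{p_G(\mathbf z_n)}{p_{G_0}(\mathbf z_n)}.$$

**The heat equation.** For $u\in\mathbb R^d$, define
$$\mathcal L_u=\tfrac12\partial_{(u,0)}^2-\partial_{(0,uu^\top)},$$
where the subscripts are directions in $\mathbb A$. A smooth function $F$ is *caloric* if $\mathcal L_uF=0$ for every $u$. The function $\theta\mapsto f(\mathbf z\mid\theta)$ is caloric.

## 3 Limits of Merging for GGMoEs

### 3.1 Merge Rules and Dendrograms

**Definition 1.** A *merge rule* is a Borel map $\mathsf m:[0,1]\times\Omega^2\to\Omega$ that is real analytic near every point $(w,\theta,\theta)$, $w\in[0,1]$, and satisfies
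$$\mathsf m(w,\theta,\theta')=\mathsf m(1-w,\theta',\theta),\qquad \mathsf m(1,\theta,\theta')=\theta,$$
$$\mathsf m(w,\theta,\theta')=w\theta+(1-w)\theta'+O(\|\theta-\theta'\|^2).$$
It merges two atoms by $\pi\delta_\theta\oplus\pi'\delta_{\theta'}=(\pi+\pi')\,\delta_{\mathsf m(\pi/(\pi+\pi'),\theta,\theta')}$.

The dendrogram of $G$ repeatedly merges a pair of atoms minimizing a dissimilarity $\mathsf d$. We write $G^{(\kappa)}$ for the level with $\kappa$ atoms and $\mathsf h^{(\kappa)}$ for the least dissimilarity at that level. We assume the following throughout.

**Condition D.** For parameters in a compact set and weights bounded below,
$$\|\theta-\theta'\|^2\lesssim\mathsf d(\pi\delta_\theta,\pi'\delta_{\theta'})\lesssim\rho(\theta-\theta')^2.$$

Ward's dissimilarity satisfies this condition. So does the dissimilarity of [5], which is of order $\rho(\theta-\theta')^2$ by (1).

**Definition 2.** A rule is a *mean* near $\theta_0$ if there is an analytic chart $T$ around $\theta_0$ such that
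$$T(\mathsf m(w,\theta,\theta'))=wT(\theta)+(1-w)T(\theta')$$
for all $w$ and all $\theta,\theta'$ near $\theta_0$. It is a *caloric mean* if the coordinates of $T$ are caloric.

Algorithm 1 of [5] defines a rule $\mathsf m^\circ$, which is the mean with chart
$$T^\circ=(c,\ b,\ \Gamma+cc^\top,\ a+bc,\ \sigma+b^2).$$
Moment matching is the caloric mean with chart $(\mu,\Sigma+\mu\mu^\top)$.

### 3.2 Characterizing the Merging Exponent

Let $\mathsf e_K$ be the supremum of the exponents $\mathsf e\le1$ such that, for every $c_0>0$,
$$W_1(G^{(K_0)},G_0)\lesssim\mathrm{D_{TV}}(p_G,p_{G_0})^{\mathsf e}\quad\text{for }G\in\mathcal O_{K,c_0}\text{ as }\mathrm{D_{TV}}(p_G,p_{G_0})\to0.\tag{2}$$
Theorems 2 and 3 of [5] together assert (2) with $\mathsf e=1$ for $\mathsf m^\circ$. Without merging, the corresponding exponent is $1/(2M)$ [2, 3].

**Theorem 3.** *Fix any merge rule and any $G_0$.*

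*(a) Inequality (2) holds with $\mathsf e=1/M$.*

*(b) If the rule is a caloric mean near every true atom, then (2) holds with $\mathsf e=1$ for every $K$.*

*(c) Otherwise there is a constant $C$, depending only on the rule and $G_0$, such that*
$$\frac1M\le\mathsf e_K\le\frac CM\qquad\text{for all }K>K_0.$$

Part (c) is the main result. Part (b) extends the moment-matching analysis of [4].

Call a rule *equivariant* if, near the diagonal $\theta=\theta'$, it commutes with the maps $(\mu,\Sigma)\mapsto(\lambda\mu+v,\lambda^2\Sigma)$ for $\lambda>0$ and $v\in\mathbb R^d$.

**Corollary 4.** *An equivariant rule either equals moment matching near the diagonal, or has $\mathsf e_K$ of order $1/K$ at every $G_0$.*

Now let $\mathsf e_K^*$ be defined as $\mathsf e_K$, except that an oracle replaces the greedy algorithm. The oracle knows $G_0$, groups the fitted atoms by their nearest true atom, and merges each group in the best pairwise order.

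**Theorem 5.** *In case (c) of Theorem 3, $\mathsf e_K^*\le CM^{-1/d}$ for all $K>K_0$, where $C$ depends only on the rule and $G_0$.*

### 3.3 Exact Rate of the Merged MLE

We next show that the MLE itself produces unfavorable configurations. Let $\lambda_{\min}$ be the least weight of the $M$-point Gauss–Hermite rule. In Theorems 6 and 7, assume $c_0\le\lambda_{\min}\min_k\pi_k^0$.

**Theorem 6.** *(a) Suppose the rule is a mean near some $\theta_k^0$, with $\mathcal L_uT(\theta_k^0)\ne0$ for some $u$. Then $W_1(\widehat G_N^{(K_0)},G_0)=O_P(N^{-1/(2M)})$, and for every $A>0$,*
$$\liminf_{N\to\infty}\mathbb P\Big(W_1(\widehat G_N^{(K_0)},G_0)>AN^{-1/(2M)}\Big)>0.\tag{3}$$

*(b) Part (a) applies to $\mathsf m^\circ$ whenever $(c_k^0,\Gamma_k^0)\ne(0,I)$ for some $k$. If $\Gamma_k^0\ne I$, then (3) also holds for the error in the $k$th merged slope.*

*(c) If the rule is a caloric mean near every true atom, then $W_1(\widehat G_N^{(K_0)},G_0)=O_P(N^{-1/2})$.*

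The unmerged slopes already have error $O_P(N^{-1/(2M)})$, by Lemmas 9 and 11 below. When $\Gamma_k^0\ne I$, merging with $\mathsf m^\circ$ therefore does not improve their rate at all.

### 3.4 Model Selection via DSC

The DSC of [5] selects a level $\widehat K_N\ge2$ of the dendrogram of $\widehat G_N$ that maximizes
$$\mathsf h^{(\kappa)}+\frac{\omega_N}{N}\Lambda_N(\widehat G_N^{(\kappa)}).\tag{4}$$
When one true expert receives all the surplus atoms, the range of weights given in [5] is $1\ll\omega_N\ll(N/\log N)^{1/(4M)}$. The exponent can be multiplied by four and no more.

**Theorem 7.** *Let $K_0\ge2$ and $\omega_N\to\infty$.*

*(a) Use $\mathsf m^\circ$, and suppose $(c_k^0,\Gamma_k^0)\ne(0,I)$ for some $k$. Then $\mathbb P(\widehat K_N=K_0)\to1$ if and only if $\omega_N=o(N^{1/M})$.*

*(b) Use moment matching. Then $\mathbb P(\widehat K_N=K_0)\to1$ if and only if $\omega_N=o(N)$.*

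## 4 Examples

**Two experts suffice for $\mathsf m^\circ$.** Take a true expert, a vector $v\in\mathbb R^D$ and $u=(v,a^\top v+1)$. Split the expert equally into $(\mu\pm\epsilon u,\ \Sigma-\epsilon^2uu^\top)$. This changes the density by $O(\epsilon^4)$ in total variation. By (1), the two new experts have
$$c_\pm=c\pm\epsilon v,\quad \Gamma'=\Gamma-\epsilon^2vv^\top,\quad a'=a-\epsilon^2\Gamma'^{-1}v,\quad b_\pm=b\pm\epsilon+\epsilon^2v^\top\Gamma'^{-1}c_\pm.$$
Merging them with $\mathsf m^\circ$ gives
$$a_*-a=\epsilon^2(I-\Gamma^{-1})v+O(\epsilon^4),\qquad b_*-b=\epsilon^2v^\top\Gamma^{-1}c+O(\epsilon^4).\tag{5}$$
Unless $(c,\Gamma)=(0,I)$, some $v$ makes this error of order $\epsilon^2$. The same leading terms occur in the Voronoi loss of [5], so its Theorem 2 fails. In that paper's simulation design ($K_0=3$, $K=5$, gate variances $0.04,0.02,0.01$), Theorem 6 gives the rate $N^{-1/6}$ for the merged global maximizer.

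**The repair.** Put $m_\ell=a_\ell^\top c_\ell+b_\ell$, and let $w_1,w_2$ be the normalized weights. Moment matching keeps the values $c_*,\Gamma_*$ given by $\mathsf m^\circ$, and sets $m_*=\sum_\ell w_\ell m_\ell$ and
$$a_*=\Gamma_*^{-1}\sum_\ell w_\ell\big[\Gamma_\ell a_\ell+(m_\ell-m_*)(c_\ell-c_*)\big],\qquad b_*=m_*-a_*^\top c_*,$$
$$\sigma_*=\sum_\ell w_\ell\big[\sigma_\ell+a_\ell^\top\Gamma_\ell a_\ell+(m_\ell-m_*)^2\big]-a_*^\top\Gamma_*a_*.$$

**Other standard rules.** The Wasserstein barycenter and the averaging of natural parameters are equivariant. Both leave a common covariance unchanged, so neither is moment matching.

The $L^2$ projection of a pair onto a single Gaussian is also equivariant, and is analytic near the diagonal by the implicit function theorem. The pair above has density $f-\frac{\epsilon^4}{12}\partial_u^4f+O(\epsilon^6)$, where $\partial_u=\partial_{(u,0)}$. Since $\int\partial_u^4f\,\partial_u^2f=-\int(\partial_u^3f)^2\ne0$, its projection is not the moment-matched density $f$.

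By Corollary 4, all three rules have exponent of order $1/K$.

## 5 Conclusion, Limitations and Perspectives

Pairwise merging preserves the density rate for every amount of overfitting precisely when it averages in caloric coordinates. For GGMoE models, this calls for matching the joint moments of covariate and response.

Our results assume analytic rules and a lower bound on the fitted weights. For a general rule, the lower bounds concern inequality (2). We transfer them to the exact MLE only for the means in Theorem 6(a). We do not know whether the order $M^{-1/d}$ in Theorem 5 is attained.

---

# Supplementary Materials

## A Recap of Gaussian Cancellation and Local Expansions

Define the heat polynomials $H_\alpha$ [12] by
$$\exp\big(t^\top v+\tfrac12t^\top Vt\big)=\sum_{\alpha\in\mathbb N^d}H_\alpha(v,V)\frac{t^\alpha}{\alpha!}.$$
They satisfy $H_\alpha(\epsilon\star\xi)=\epsilon^{|\alpha|}H_\alpha(\xi)$.

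**Fact 8** ([3], Theorem 2.2 and Proposition B.3). *If $p_1,\dots,p_M>0$ and real numbers $a_j,b_j$ satisfy*
$$\sum_jp_je^{a_jt+b_jt^2}=\sum_jp_j+O(t^{2M+1}),$$
*then all $a_j$ and $b_j$ vanish. The nodes $g_i$ and positive weights $\lambda_i$ of the $M$-point Gauss–Hermite rule for $\mathcal N(0,1)$ satisfy*
$$\sum_i\lambda_ie^{g_it-t^2/2}=1-\frac{M!}{(2M)!}t^{2M}+O(t^{2M+1}).$$

The first assertion also covers fewer than $M$ terms, by splitting a weight.

By compactness and identifiability, convergence to $p_{G_0}$ in total variation is equivalent to $W_1$-convergence to $G_0$ on $\mathcal O_{K,c_0}$. For $G$ near $G_0$, every atom is near a true atom. The set $\mathbb V_k$ of atoms near $\theta_k^0$, called its *cell*, has between $1$ and $M$ elements. For $\ell\in\mathbb V_k$ put $\xi_\ell=\theta_\ell-\theta_k^0$. Define $\rho(G)=\max_\ell\rho(\xi_\ell)$ and
$$\psi_{k\alpha}(G)=\sum_{\ell\in\mathbb V_k}\pi_\ell H_\alpha(\xi_\ell)-\pi_k^0\mathbf 1\{\alpha=0\},\qquad|\alpha|\le2M.$$

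Choose small closed balls $U_k$ around $\theta_k^0$ on which $\Sigma\preceq\frac32\Sigma_k^0$. Set
$$\|F\|_k=\max_{|\alpha|\le4M+2}\sup_{U_k}|\partial_\mu^\alpha F|,\quad S_{k\alpha}(\mathbf z)=\frac{\partial_\mu^\alpha f(\mathbf z\mid\theta_k^0)}{\alpha!\,p_{G_0}(\mathbf z)},\quad B(\mathbf z)=\sum_k\frac{\|f(\mathbf z\mid\cdot)\|_k}{p_{G_0}(\mathbf z)}.$$
The covariance restriction and the bound $p_{G_0}\ge\pi_k^0f(\cdot\mid\theta_k^0)$ give $B\in L^2(p_{G_0})$.

The $S_{k\alpha}$ are linearly independent. Indeed, a linear relation yields $\sum_kP_k(t)\exp(t^\top\mu_k^0+\frac12t^\top\Sigma_k^0t)=0$ with polynomials $P_k$, and along a generic ray one nonzero term would dominate the others. We may therefore give the space $\mathbb H=\{\psi:\sum_k\psi_{k0}=0\}$ the Euclidean norm $|\psi|^2=\mathbb E(\psi^\top S)^2$.

**Lemma 9.** *For $G\in\mathcal O_{K,c_0}$ near $G_0$, with $\psi=\psi(G)$:*

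*(i) $\rho(G)^{2M}\lesssim|\psi|$.*

*(ii) For every $F$ that is caloric on $U_k$,*
$$\sum_{\ell\in\mathbb V_k}\pi_\ell F(\theta_\ell)-\pi_k^0F(\theta_k^0)=\sum_{|\alpha|\le2M}\psi_{k\alpha}\frac{\partial_\mu^\alpha F(\theta_k^0)}{\alpha!}+O\big(\rho(G)\,|\psi|\,\|F\|_k\big).$$

*(iii) $p_G/p_{G_0}-1=\psi^\top S+O(\rho(G)|\psi|B)$, and $\mathrm{D_{TV}}(p_G,p_{G_0})\asymp|\psi|$.*

*Proof.* (i) Rescale a cell with a nonzero displacement so that $\max_\ell\rho(\xi_\ell)=1$. Its moments $\sum_\ell\pi_\ell H_\alpha(\xi_\ell)$ of degrees $1,\dots,2M$ cannot all vanish, since Fact 8 applied along every line in $t$ would give $\xi_\ell=0$ for all $\ell$. By compactness, the largest of them in absolute value is bounded below. Undoing the scaling proves (i).

(ii) The matrices $uu^\top$ span $\mathrm{Sym}_d$, so the heat equation gives
$$\frac d{d\epsilon}F(\theta+\epsilon\star\xi)=\big[(v^\top\partial_\mu+\epsilon\,\partial_\mu^\top V\partial_\mu)F\big](\theta+\epsilon\star\xi).$$
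The same holds for every $\partial_\mu^\alpha F$. Hence the Taylor series in $\epsilon$ is
$$\sum_\alpha\epsilon^{|\alpha|}H_\alpha(\xi)\,\partial_\mu^\alpha F(\theta)/\alpha!,\tag{6}$$
and the $n$th derivative involves $\mu$-derivatives of order at most $2n$. Truncation at degree $2M$ leaves a remainder $O(\rho(G)^{2M+1}\|F\|_k)$. Now apply (i).

(iii) Apply (ii) to $f(\mathbf z\mid\cdot)$ and use linear independence. ∎

**Two properties of merges.** For bounded $\xi=(v,V)$ and $\xi'=(v',V')$, Definition 1 gives
$$\mathsf m(w,\theta_0+\epsilon\star\xi,\theta_0+\epsilon\star\xi')=\theta_0+\epsilon\star\big[w\xi+(1-w)\xi'+(0,\Xi_w(v-v'))+O(\epsilon)\big],\tag{7}$$
where $\Xi_w$ is a quadratic map, analytic in $w$. Merged atoms thus stay near their true atom. By Condition D, the dendrogram of any $G$ near $G_0$ reduces every cell to one atom before it merges across cells.

Also, $D_\theta\mathsf m=wI+O(\epsilon)$ at points within $O(\epsilon)$ of $\theta_0$. Suppose one node of a merge tree is moved by $\eta=O(\epsilon)$, with its weight and all other inputs fixed. By the chain rule, the final output moves by
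$$(\text{relative weight of the node})\,\eta+O(\epsilon\|\eta\|).\tag{8}$$

## B Proofs of Main Results

### B.1 Proof of Theorem 3

#### B.1.1 Proof Sketch

Two weak associativity identities force a rule to be a mean. If one fails, we exhibit the failure on three atoms. We then hide these atoms, to order $r$, using only $O(r)$ further atoms arranged along a chain of one-dimensional quadrature rules. The density error is $O(\epsilon^r)$, while the merging error is at least of order $\epsilon^s$, with $s$ independent of $r$.

#### B.1.2 Proof Detail

**Step 1: Parts (a) and (b).** By (7), the merged atom of a cell is its weighted average plus $O(\rho(G)^2)$. The cell's mass and average mean have errors $O(|\psi|)$. Its average covariance has error $O(\rho(G)^2)$. Lemma 9(i) and (iii) give (a).

For a mean, the merged atom $\pi_*\delta_{\theta_*}$ satisfies $\pi_*T(\theta_*)=\sum_{\ell\in\mathbb V_k}\pi_\ell T(\theta_\ell)$. If $T$ is caloric, Lemma 9(ii) gives $T(\theta_*)-T(\theta_k^0)=O(|\psi|)$. This proves (b).

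**Step 2: A criterion for being a mean.** For $p\in\mathbb R^2$ let $\iota_u(p)=(p_1u,p_2uu^\top)$, and let $\Pi_u=\iota_u(\mathbb R^2)$. These planes span $\mathbb A$. For $\beta,\gamma\ge0$, let $\Phi_x(\beta,y;\gamma,z)$ be the location of $(\delta_x\oplus\beta\delta_y)\oplus\gamma\delta_z$. It is analytic for $x,y,z$ in a small ball $U$ around a point $\theta_0$.

**Lemma 10.** *The rule is a mean near $\theta_0$ if, for all $x,y,z\in U$ and $\beta,\gamma\ge0$,*
$$\Phi_x(\beta,y;\gamma,y)=\Phi_x(\beta+\gamma,y;0,y),\tag{A}$$
$$\Phi_x(\beta,y;\gamma,z)=\Phi_x(\gamma,z;\beta,y)\quad\text{whenever }z-y\in\Pi_u\text{ for some }u.\tag{B}$$

*Proof.* By continuity, (A) says that
$$\mathsf m(w',\mathsf m(w,x,y),y)=\mathsf m(ww',x,y),\qquad w,w'\in[0,1].\tag{9}$$
As in Koenigs linearization, define $T(x)=\partial_w\mathsf m(0,x,\theta_0)$. Then $T(\theta_0)=0$ and $DT(\theta_0)=I$, so $T$ is a chart. Differentiating (9) at $w'=0$ gives $T(\mathsf m(w,x,\theta_0))=wT(x)$.

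Define vector fields $J_y(x)=-\partial_w\mathsf m(1,x,y)$. Differentiating (9) at $w'=1$ shows that $t\mapsto\mathsf m(e^{-t},x,y)$ is the flow of $J_y$. In the chart $T$, the field $J_{\theta_0}$ is therefore minus the identity.

At $\beta=\gamma=0$ we have $\partial_\beta\partial_\gamma\Phi_x(\beta,y;\gamma,z)=DJ_z\,J_y-J_z$. Hence (B) gives
$$[J_y,J_z]:=DJ_z\,J_y-DJ_y\,J_z=J_z-J_y\qquad(z-y\in\Pi_u).$$
Differentiate in $z$ at $z=y$ along $\Pi_u$. The resulting identity is linear in the direction, and the planes span $\mathbb A$. So for every coordinate $y_i$,
$$[J_y,\partial_{y_i}J_y]=\partial_{y_i}J_y.\tag{10}$$

We claim that every $y$-derivative $J'$ of $J_y$ of positive order, taken at $y=\theta_0$, is a constant field in the chart $T$. Use induction on the order, differentiating (10) by Leibniz's rule. The additional terms are brackets of derivatives of lower positive order. These fields are constant by induction, so their brackets vanish. Thus $[J_{\theta_0},J']=J'$. In the chart this reads $DJ'(x)\,x=0$. So $J'$ is constant along rays from the origin, and hence constant.

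By analyticity, $J_y-J_{\theta_0}$ is a constant field in the chart for $y$ near $\theta_0$. Since $J_y(y)=0$, the field $J_y$ equals $T(y)-T(x)$ at $x$. Integrating it gives $T(\mathsf m(w,x,y))=wT(x)+(1-w)T(y)$. ∎

From now on, let $\theta_0=\theta_k^0$ be a true atom near which the rule is not a caloric mean.

*Case 1: the rule is not a mean.* Then (A) fails, or (B) fails for some $u\ne0$. If (A) fails, choose any $u\neq0$. Evaluate the difference between the two sides at $\theta_0+\epsilon\star X$, $\theta_0+\epsilon\star Y$ and $\theta_0+\epsilon\star Z$. By analyticity it equals
$$\epsilon^s\Delta_s(\beta,\gamma,X,Y,Z)+O(\epsilon^{s+1})\tag{11}$$
for some integer $s\ge1$ and analytic $\Delta_s\not\equiv0$. Here $Z=Y$ for (A), and $Z-Y\in\Pi_u$ for (B).

*Case 2: the rule is a mean with a chart $T$ that is not caloric.* Write $T(\theta_0+\epsilon\star\xi)=\sum_n\epsilon^nT_n(\xi)$. Then $\mathcal L_uT_s\not\equiv0$ for some $u$ and $s$.

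In both cases, $u$ and $s$ do not depend on $K$.

**Step 3: Hiding three atoms.** Fix an even integer $r$. For finitely supported signed measures on $\mathbb A$, write $\nu\sim\nu'$ if they give the same integral to every $H_\alpha$ with $|\alpha|<r$. The generating function shows that this relation is translation invariant.

Let $g_i,\lambda_i$ be the $r$-point Gauss–Hermite nodes and weights. Let $L_i$ be the Lagrange polynomials at these nodes, and put
$$Q_i(p)=\exp\big(\tfrac12(p_2+1)\partial_{p_1}^2\big)L_i(p_1).$$
These polynomials satisfy $Q_i(0)=\lambda_i$ and $(\frac12\partial_{p_1}^2-\partial_{p_2})Q_i=0$. For $n<r$, the univariate heat polynomial $H_n(\cdot,-1)$ equals its Lagrange interpolant. Applying the exponential operator to this equality gives $H_n(p)=\sum_iQ_i(p)H_n(g_i,-1)$. Hence, for every $\xi$ and every direction $u'$,
$$\delta_{\xi+\iota_{u'}(p)}\sim\sum_iQ_i(p)\,\delta_{\xi+\iota_{u'}(g_i,-1)}.\tag{12}$$

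Let $q=d(d+1)/2$. Choose pairwise nonparallel vectors $u_1,\dots,u_{2q}$ with $u_{q+1}=u$, such that the first $q$ and the last $q$ matrices $u_ju_j^\top$ each form a basis of $\mathrm{Sym}_d$. A generic choice works. Each half of the planes $\Pi_{u_j}$ then spans $\mathbb A$.

The parameters of the construction are points $p^1,\dots,p^{2q},p^Y,p^Z$ in a small disc around $0\in\mathbb R^2$, and weights $\beta,\gamma\ge0$ with $\beta+\gamma\le\frac12$. Put
$$\xi_j=\sum_{l\le j}\iota_{u_l}(p^l),\quad X=\xi_{2q},\quad Y=\xi_q+\iota_u(p^Y),\quad Z=\xi_q+\iota_u(p^Z),$$
$$w_{ij}=(2q+2-j)\lambda_i-(2q+1-j)Q_i(p^j)-\mathbf 1\{j=q+1\}\big(\beta Q_i(p^Y)+\gamma Q_i(p^Z)\big),$$
$$(2q+1)\,\nu=\delta_X+\beta\delta_Y+\gamma\delta_Z+\sum_{j=1}^{2q}\sum_{i=1}^rw_{ij}\,\delta_{\xi_{j-1}+\iota_{u_j}(g_i,-1)}.$$
Call the atoms in the double sum *auxiliary*. When all the points $p$ are zero, $w_{ij}\ge\lambda_i/2$. So the auxiliary weights are uniformly positive if the disc is small.

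By (12), the $j$th inner sum is equivalent to
$$(2q+2-j)\delta_{\xi_{j-1}}-(2q+1-j)\delta_{\xi_j}-\mathbf 1\{j=q+1\}(\beta\delta_Y+\gamma\delta_Z).$$
These terms telescope, so $\nu\sim\delta_0$. In particular, $\nu$ is a probability measure.

Form $G_\epsilon$ from $G_0$ by replacing $\delta_{\theta_0}$ with the image of $\nu$ under $\xi\mapsto\theta_0+\epsilon\star\xi$. If $2qr+3\le M$ and $\beta,\gamma>0$, then $G_\epsilon\in\mathcal O_{K,c_0}$ for small $\epsilon$ and some fixed $c_0$. Lemma 9(iii) gives
$$\mathrm{D_{TV}}(p_{G_\epsilon},p_{G_0})=O(\epsilon^r).\tag{13}$$

**Step 4: The merging error in Case 1.** Merging the cell along a binary tree $\tau$ gives $\theta_0+\sum_{n\ge1}\epsilon^nE_{\tau,n}$, with coefficients analytic in the parameters. Call $\tau$ *exposed* if $E_{\tau,n}\not\equiv0$ for some $n\le s$. The parameter set is convex, and there are finitely many trees. So outside a null set of parameters, every exposed tree has error $\gtrsim\epsilon^s$.

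Every tree containing the node $(X\oplus Y)\oplus Z$ is exposed. To see this, note that $(X,Y,Z)$ ranges over an open subset of $\{Z-Y\in\Pi_u\}$, and over an open subset of $\{Z=Y\}$ when $p^Y=p^Z$. Choose parameters with $\Delta_s\ne0$, and modify them as follows:

- For (B), exchange $(\beta,p^Y)$ with $(\gamma,p^Z)$.
- For (A), replace $(\beta,\gamma)$ by $(\beta+\gamma,0)$. The coefficients remain analytic there because $\mathsf m$ is analytic at $w=1$.

Neither operation changes the auxiliary atoms or the weight of the node. By (11) and (8), the two final outputs differ by exact order $\epsilon^s$. Thus $E_{\tau,1},\dots,E_{\tau,s}$ cannot all vanish identically.

It remains to make the greedy algorithm choose such a tree. Consider parameters close to
$$p^1=\dots=p^{2q}=p^Y=0,\qquad p^Z=(h,0),\qquad\beta=\gamma=\tfrac15,$$
with $h>0$ small. At this point $X=Y=0$ and $Z=(hu,0)$. The auxiliary atoms have mean parts $g_iu_j$. These are nonzero because $r$ is even, and are therefore distinct.

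By Condition D, $\epsilon^{-2}\mathsf d$ can be made arbitrarily small for the pair $(X,Y)$. It has order $h^2$ for $(X,Z)$ and $(Y,Z)$. For all other pairs it is bounded below independently of $h$. So $X$ and $Y$ merge first, and by (7) their merge is next joined to $Z$. This holds on an open set of parameters for all small $\epsilon$. Choosing parameters in this open set and outside the null set gives
$$W_1(G_\epsilon^{(K_0)},G_0)\gtrsim\epsilon^s.\tag{14}$$

**Step 5: The merging error in Case 2.** In any merging order,
$$T(\theta_*)-T(\theta_0)=\sum_{n\ge1}\epsilon^n\int T_n\,d\nu.$$
Apply $\frac12\partial_{p_1}^2-\partial_{p_2}$, in the variable $p^Y$, to $(2q+1)\int T_s\,d\nu$. The operator annihilates the auxiliary weights, and the auxiliary locations do not involve $p^Y$. What remains is $\beta(\mathcal L_uT_s)(Y)\not\equiv0$. Hence $\int T_s\,d\nu\ne0$ for some parameters with $\beta,\gamma>0$, and (14) holds again.

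**Step 6: Conclusion.** Equations (13) and (14) give $\mathsf e_K\le s/r$. For $M\ge8q+6$, the largest admissible even $r$ is at least $M/(4q)$, so $\mathsf e_K\le4qs/M$. Enlarging the constant covers the remaining $M$. ∎

### B.2 Proof of Corollary 4

Suppose an equivariant rule is a caloric mean near some point. After a translation, this point is $\theta_0=(0,\Sigma_0)$. Let $\mathcal F$ be the space of analytic germs at $\theta_0$ satisfying
$$F(\mathsf m(w,\theta,\theta'))=wF(\theta)+(1-w)F(\theta').$$
It is spanned by $1$ and the coordinates of $T$. Its elements are therefore caloric and are determined by their value and differential at $\theta_0$.

Differentiating the equivariance relation shows that $\mathcal F$ is invariant under $\partial_i=\partial_{\mu_i}$ and $E=\partial_{(\mu,2\Sigma)}$. Since $\partial_iE-E\partial_i=\partial_i$, every positive power of $\partial_i$ has trace zero on $\mathcal F$. So $\partial_i$ is nilpotent. By (6), every element of $\mathcal F$ is a finite combination of the $H_\alpha(\mu,\Sigma-\Sigma_0)$, and hence of the $H_\alpha(\mu,\Sigma)$. As $EH_\alpha=|\alpha|H_\alpha$, we obtain a grading $\mathcal F=\bigoplus_n\mathcal F_n$ with $\partial_i\mathcal F_n\subset\mathcal F_{n-1}$. An element of $\mathcal F_n$ vanishes if all its $n$th $\mu$-derivatives do.

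If $\partial_{(v,0)}$ annihilated $\mathcal F_1$ for some $v\ne0$, it would therefore annihilate every $\mathcal F_n$. This is impossible because $T$ is a chart. So $\mathcal F_1$ contains all linear functions of $\mu$.

An element of $\mathcal F_3$ is odd in $\mu$, so it has the same value and differential at $\theta_0$ as some element of $\mathcal F_1$. The two must be equal, and hence zero. Thus $\mathcal F_3=0$, and $\mathcal F_n=0$ for all $n\ge3$.

Counting dimensions, $\mathcal F$ is spanned by $1$ and the entries of $\mu$ and $\Sigma+\mu\mu^\top$. So the rule is moment matching near $\theta_0$, and near the whole diagonal by analytic continuation. Every other equivariant rule falls under Theorem 3(c). ∎

### B.3 Proof of Theorem 5

Step 5 above holds for every order, so assume the rule is not a mean near $\theta_0$. Then (B), with no restriction on $z-y$, fails. Otherwise symmetry would give $(X\oplus Y)\oplus Z=(Y\oplus Z)\oplus X$, and hence (A) as well. Let (11) now denote the expansion of this unrestricted difference.

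**Step 1: Many free atoms.** Let $\mathbf g_i$, $i\in[r]^d$, be the tensor Gauss–Hermite grid, with Lagrange polynomials $L_i$. Put
$$Q_i(v,V)=\exp\big(\tfrac12\partial_v^\top(V+I)\partial_v\big)L_i(v).$$
As in (12), $\delta_\xi\sim\sum_iQ_i(\xi)\delta_{(\mathbf g_i,-I)}$, and $Q_i(0)>0$. For $\|\xi_j\|<1$ and sufficiently small $w_j>0$, the measure
$$\nu=\sum_{j=1}^{12r^d}w_j\delta_{\xi_j}+\sum_i\Big(Q_i(0)-\sum_jw_jQ_i(\xi_j)\Big)\delta_{(\mathbf g_i,-I)}$$
is positive and satisfies $\nu\sim\delta_0$. Call the atoms in the first sum *free*. It suffices to show that every tree is exposed, since then $\mathsf e_K^*\le s/r$ whenever $13r^d\le M$.

**Step 2: An unavoidable pattern.** Call a subtree free if all its leaves are free. A free subtree with at least three leaves has the form $(\tau_1\oplus\tau_2)\oplus\tau_3$.

If there is no such subtree, there are at least $6r^d$ maximal free subtrees. They are attached along at most $2r^d-1$ chains: one above each grid leaf, and one above each node with two non-free children. Some chain carries at least four of them.

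Every tree therefore contains, with all $\tau_j$ free,
$$(\tau_1\oplus\tau_2)\oplus\tau_3\qquad\text{or}\qquad(((W_0\oplus\tau_1)\oplus\tau_2)\oplus\tau_3)\oplus\tau_4.$$
Let $W=\tau_1$ in the first case and $W=W_0\oplus\tau_1$ in the second.

**Step 3: Exposing the tree.** Put all leaves of $\tau_j$ at one point $X_j$, with small total weight $t_j$. By (7), the output of $W$ is $\theta_0+\epsilon\star(X_W+O(\epsilon))$ for some $X_W$, with weight $t_W$. Exchanging $(t_2,X_2)$ and $(t_3,X_3)$ leaves the grid weights unchanged. It moves the node $(W\oplus\tau_2)\oplus\tau_3$ by
$$\pm\epsilon^s\Delta_s(t_2/t_W,\ t_3/t_W,\ X_W,\ X_2,\ X_3)+O(\epsilon^{s+1}).$$
By (8), the tree is exposed provided these five arguments fill an open set. This is immediate in the first case.

In the second case take $t_1=t_4$, $X_1=\eta$ and $X_4=-\eta$. The grid weights are even in $\eta$, so their $\eta$-derivatives vanish at $\eta=0$. By (7), $\partial X_W/\partial\eta$ is then block triangular, with diagonal entries $t_1/t_W>0$. The map
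$$(t_2,t_3,\eta,X_2,X_3)\longmapsto(t_2/t_W,\ t_3/t_W,\ X_W,\ X_2,\ X_3)$$
thus extends analytically to the origin with an invertible Jacobian there. Its image of $\{t_2,t_3>0\}$ contains an open set, as required. ∎

### B.4 Proof of Theorem 6

**Step 1: Quadratic expansion of the likelihood.** We use the usual approach to likelihood ratios under loss of identifiability (compare [13]). Define $\zeta_N\in\mathbb H$ by
$$\langle\zeta_N,\psi\rangle=N^{-1/2}\sum_n\psi^\top S(\mathbf z_n).$$
Since $\mathbb E\,\psi^\top S=0$ on $\mathbb H$, the vector $\zeta_N$ converges in law to a standard Gaussian on $\mathbb H$.

**Lemma 11.** *We have $\psi(\widehat G_N)=O_P(N^{-1/2})$. For any random $G_N\in\mathcal O_{K,c_0}$ that tends to $G_0$ in probability and has $\psi(G_N)=O_P(N^{-1/2})$,*
$$\Lambda_N(G_N)=\tfrac12|\zeta_N|^2-\tfrac12\big|\zeta_N-\sqrt N\,\psi(G_N)\big|^2+o_P(1).\tag{15}$$

*Proof.* The uniform law of large numbers and identifiability make $\widehat G_N$ consistent. The random function
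$$F_N(\theta)=N^{-1/2}\sum_n\Big(\frac{f(\mathbf z_n\mid\theta)}{p_{G_0}(\mathbf z_n)}-1\Big)$$
is caloric. It and each of its derivatives are centered, with variance bounded on $U_k$ uniformly in $N$. Sobolev's inequality gives $\|F_N\|_k=O_P(1)$. Write $g=p_G/p_{G_0}-1$. For any consistent sequence $G$, Lemma 9(ii) gives
$$\sum_ng(\mathbf z_n)=\sqrt N\int F_N\,d(G-G_0)=\sqrt N\langle\zeta_N,\psi\rangle+o_P(\sqrt N|\psi|).\tag{16}$$

Choose $L$ so that $\mathbb E[SS^\top\mathbf 1\{B\le L\}]$ is positive definite. On $\{B\le L\}$, Lemma 9(iii) gives $g=\psi^\top S+o_P(|\psi|)$ uniformly. The inequality $\log(1+g)\le g-\frac14g^2\mathbf 1\{|g|\le1\}$ then yields, for some $c_1>0$,
$$0\le\Lambda_N(\widehat G_N)\le O_P(\sqrt N|\psi|)-(c_1-o_P(1))N|\psi|^2.$$
This proves the rate.

Now suppose $\psi=O_P(N^{-1/2})$. Since $B\in L^2$, Lemma 9(iii) gives $\max_n|g(\mathbf z_n)|=o_P(1)$ and $\sum_ng(\mathbf z_n)^2=N|\psi|^2+o_P(1)$. Expanding the logarithm and using (16) gives (15). ∎

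Lemma 11, Lemma 9(iii) and Theorem 3(a), (b) give both upper bounds in Theorem 6.

**Step 2: A direction that determines the shape of the cell.** Let $k$ and $u$ be as in part (a). Let $G_\epsilon^u$ split $\theta_k^0$ into the atoms $\theta_k^0+\epsilon\star\iota_u(g_i,-1)$ with weights $\pi_k^0\lambda_i$, using the $M$-point rule. For small $\epsilon$ it belongs to $\mathcal O_{K,c_0}$. By Fact 8, $\psi(G_\epsilon^u)=\epsilon^{2M}\psi^*$, where $\psi^*_{k\alpha}=-\pi_k^0M!\,u^\alpha$ for $|\alpha|=2M$, and all other coordinates vanish.

Put $\Upsilon=DT(\theta_k^0)^{-1}\mathcal L_uT(\theta_k^0)\ne0$. Let $\varphi$ be any smooth function with $D\varphi(\theta_k^0)\Upsilon\ne0$.

**Lemma 12.** *There are $c_2,\delta>0$ with the following property. Suppose $G\in\mathcal O_{K,c_0}$, $W_1(G,G_0)\le\delta$, $0<\epsilon\le\delta$ and $|\psi(G)-\epsilon^{2M}\psi^*|\le\delta\epsilon^{2M}$. Then the merged atom $\theta_*$ of cell $k$ satisfies $\|\varphi(\theta_*)-\varphi(\theta_k^0)\|\ge c_2\epsilon^2$.*

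*Proof.* Otherwise there is a sequence with $\delta\to0$ and error $o(\epsilon^2)$. Lemma 9(i) gives $\rho(G)\lesssim\epsilon$. Along a subsequence, the weights of cell $k$ and the rescaled displacements $\epsilon^{-1}\star\xi_\ell$ converge, to $\bar\pi_\ell\ge c_0$ and $(v_\ell,V_\ell)$. The limit satisfies
$$\sum_\ell\bar\pi_\ell\,e^{t^\top v_\ell+t^\top V_\ell t/2}=\pi_k^0\Big(1-\frac{M!}{(2M)!}(t^\top u)^{2M}\Big)+O(\|t\|^{2M+1}).\tag{17}$$
Fact 8, applied on lines orthogonal to $u$, shows that every $v_\ell$ is a multiple of $u$. The quadratic terms of (17) then give
$$\sum_\ell\bar\pi_\ell v_\ell v_\ell^\top=-\sum_\ell\bar\pi_\ell V_\ell=\chi\pi_k^0uu^\top,\qquad\chi\ge0.$$
If $\chi=0$, Jensen's inequality makes the left side of (17) at least $\pi_k^0$. This is false for small nonzero $t$ parallel to $u$, so $\chi>0$.

The unscaled first moment of the cell is $O(\epsilon^{2M})=o(\epsilon^2)$. Taylor's formula therefore gives
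$$T(\theta_*)-T(\theta_k^0)=\chi\epsilon^2\mathcal L_uT(\theta_k^0)+o(\epsilon^2).$$
Hence $\theta_*-\theta_k^0=\chi\epsilon^2\Upsilon+o(\epsilon^2)$, a contradiction. ∎

**Step 3: The MLE takes this direction.** Fix $R\ge3/\delta$ and define $\epsilon_N$ by $\epsilon_N^{2M}=R/\sqrt N$. The event $\{|\zeta_N-R\psi^*|\le1\}$ has a positive limiting probability. On it, (15) and the inequality $\Lambda_N(\widehat G_N)\ge\Lambda_N(G_{\epsilon_N}^u)$ give $|\zeta_N-\sqrt N\psi(\widehat G_N)|^2\le1+o_P(1)$. So the event
$$\mathcal E_{N,R}=\big\{|\zeta_N-R\psi^*|\le1,\ \ |\zeta_N-\sqrt N\psi(\widehat G_N)|\le2,\ \ W_1(\widehat G_N,G_0)\le\delta\big\}$$
has the same limiting probability. On $\mathcal E_{N,R}$, Lemma 12 applies for large $N$ and gives an error of at least $c_2R^{1/M}N^{-1/(2M)}$.

Take $\varphi(\theta)=\theta$. Near $G_0$, the $W_1$ distance between measures with $K_0$ atoms is equivalent to the Euclidean distance between their parameters. Since $R$ is arbitrarily large, (3) follows.

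**Step 4: The rule $\mathsf m^\circ$.** For any mean, the pair in Section 4 merges to $\theta+\epsilon^2\Upsilon+O(\epsilon^4)$. By (5), the slope and intercept components of $\Upsilon$ are $(I-\Gamma^{-1})v$ and $v^\top\Gamma^{-1}c$. They vanish for all $v$ only if $(c,\Gamma)=(0,I)$. If $\Gamma\ne I$, we may take $\varphi$ to be the slope. ∎

### B.5 Proof of Theorem 7

Let $\varrho_N=N^{-1/(2M)}$ in case (a) and $\varrho_N=N^{-1/2}$ in case (b). We show that consistency is equivalent to $\omega_N\varrho_N^2\to0$.

Both rules are continuous on $[0,1]\times\Omega^2$. So all merged atoms lie in a fixed compact subset of $\Omega$, and all heights are bounded by a constant $\bar{\mathsf h}$.

Put $\mathcal W_N=W_1(\widehat G_N^{(K_0)},G_0)$, which is $O_P(\varrho_N)$ by Theorem 6. The model with $K_0$ atoms has nonsingular Fisher information at $G_0$, by the linear independence in Appendix A. Its log-density has a Hessian that is locally dominated by a polynomial in $\mathbf z$. Taylor's formula gives
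$$\Lambda_N(\widehat G_N^{(K_0)})=O_P(\sqrt N\,\mathcal W_N)-C_NN\mathcal W_N^2,\tag{18}$$
where $C_N$ lies between two positive constants with probability tending to one.

**Sufficiency.** Suppose $\omega_N\varrho_N^2\to0$. The following hold with probability tending to one.

- At level $K_0$, the height is bounded below and the likelihood term in (4) is $o_P(1)$, by (18).
- At levels $\kappa>K_0$, the height is $o_P(1)$. The measure lies in $\mathcal O_{K,c_0}$, so its log-likelihood ratio is at most $\Lambda_N(\widehat G_N)=O_P(1)$. Its score (4) is at most $o_P(1)$.
- At levels $\kappa<K_0$, identifiability and the uniform law of large numbers give $\Lambda_N\le-c_3N$ for some $c_3>0$. The score tends to $-\infty$.

Hence level $K_0$ is selected.

**Necessity.** Suppose $\omega_N\varrho_N^2\ge\eta>0$ along a subsequence. We claim that on $\mathcal E_{N,R}$, outside an event of vanishing probability,
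$$\Lambda_N(\widehat G_N)-\Lambda_N(\widehat G_N^{(K_0)})\ge A_RN\varrho_N^2,\qquad\text{where }A_R\to\infty\text{ as }R\to\infty.\tag{19}$$

In case (a), Step 3 of Section B.4 gives $\mathcal W_N\gtrsim R^{1/M}\varrho_N$, and $\sqrt N\varrho_N\to\infty$. So (18) and $\Lambda_N(\widehat G_N)\ge0$ give (19).

In case (b), $\psi(\widehat G_N^{(K_0)})=O_P(N^{-1/2})$. Its coordinates of degree $2M$ are $O_P(N^{-M/2})=o_P(N^{-1/2})$. On $\mathcal E_{N,R}$ we therefore have $|\zeta_N-\sqrt N\psi(\widehat G_N^{(K_0)})|\ge c_4R-1-o_P(1)$ for some $c_4>0$. Applying (15) to both measures gives (19).

Choose $R$ with $\eta A_R>\bar{\mathsf h}$. By (19), the unmerged MLE has a strictly larger score than level $K_0$, with probability bounded away from zero along the subsequence. So $\widehat K_N$ is inconsistent. ∎
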